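\documentclass[11pt,a4paper,DIV=12]{scrartcl}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\GL}{\operatorname{GL}(\R,d)}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal rates in the limit theorems for matrix-valued stochastic exponentials with small moments, without geometric assumptions}
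\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be the stochastic exponential of a matrix-valued L\'evy process. We assume that its multiplicative jumps are invertible and that the large ones, together with their inverses, have a moment of some positive order. We assume neither irreducibility, nor proximality, nor a gap between Lyapunov exponents. We prove that the logarithmic norms of $X_t$, of its exterior powers and of the one-point motion are given by a linear drift plus a Brownian last passage functional, up to an almost sure error $O(\log t)$. The normalised laws converge at rate $\log t/\sqrt t$ in the Prokhorov distance and, under a non-degeneracy condition, in the Kolmogorov distance. Neither rate can be improved in this generality. The same results hold for products of i.i.d.\ invertible matrices with an exponential moment.
\end{abstract}

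\section{Introduction}

Given a L\'evy process $L$ in $\R^{d\times d}$ with L\'evy measure $\nu_L$, its \emph{stochastic exponential} $X=(X_t)_{t\ge0}$ is defined by
\[
dX_t=X_{t-}\,dL_t,\qquad X_0=\Id .
\]
Write $M(a)=\max\{\norm a,\norm{a^{-1}}\}$. We make two assumptions throughout:
\begin{gather}
\det(\Id+\Delta L_t)\neq0\quad\text{for all }t\ge0,\label{nonsing}\\
\int_{\norm x>1/2}M(\Id+x)^{\epsilon}\,\nu_L(dx)<\infty\quad\text{for some }\epsilon>0.\label{moment}
\end{gather}
By the first, $X$ is a left L\'evy process in $\GL$. The second is the small-moment condition of Behme and Mentemeier \cite[Lemma 3.11]{BM}.

These authors prove a strong law and a central limit theorem for $\log\norm{X_t}$ and $\log\norm{yX_t}$ when the group $G_X$ generated by $X$ is strongly irreducible \cite[Thm.~3.20]{BM}. They obtain a Berry-Esseen bound when it is also proximal \cite[Thm.~3.23]{BM}. Such assumptions exclude, for instance, all block triangular drivers.

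We remove the geometric assumptions altogether, strengthen convergence in law to a pathwise approximation, and determine the optimal rates. The limit need not be Gaussian. To describe it, call a non-empty finite sequence $(u_1,\dots,u_r)$ of linear forms on a Euclidean space a \emph{word}, and call the $u_l$ its \emph{letters}. For a finite non-empty set $\cW$ of words and a path $x$ in that space, put
\begin{equation}\label{Psi}
\Psi^{\cW}_t(x):=\max_{(u_1,\dots,u_r)\in\cW}\ \sup_{0=t_0\le\dots\le t_r=t}\ \sum_{l=1}^r u_l(x_{t_l}-x_{t_{l-1}}).
\end{equation}
Under \eqref{nonsing} and \eqref{moment} alone we construct a Brownian motion $B$ and a set $\cW$ such that
\begin{equation}\label{intro}
\log\norm{X_t}=\lambda t+\Psi^{\cW}_t(B)+O(\log t)\quad\text{a.s.}
\end{equation}

The form of \eqref{Psi} comes from expanding a block triangular product as a sum over the times at which one passes from one diagonal block to the next. The difficulty is that the terms of this sum may cancel. For \eqref{intro}, a cancellation by a factor $e^{-x}$ must be exponentially unlikely in $x$, up to a factor polynomial in $t$. When several blocks have the same Lyapunov exponent, there is no exponential contraction on the projective space from which to deduce this. We prove the estimate by a supermartingale argument, and it is the main contribution of the paper.

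\subsection*{Related works}

For products of random matrices, the strong law is due to Furstenberg and Kesten \cite{FK}. The central limit theorem under strong irreducibility is due to Le Page \cite{LP} and Benoist and Quint \cite{BQ1}. In the strongly irreducible and proximal case, the Berry-Esseen rate $n^{-1/2}$ is now known under a third logarithmic moment \cite{CSXZ}, see also \cite{Ji}.

The closest work is that of Barrientos and Malicet \cite{BaM}. Under an exponential moment they replace irreducibility by simplicity of the top Lyapunov exponent. They obtain the rate $n^{-1/2}$ and, using a theorem of Cuny, Dedecker and Merlev\`ede \cite{CDM}, a strong approximation with error $O((\log n)^3)$, or $O((\log n)^2)$ for compactly supported laws. We need no simplicity, and we reach the error $O(\log n)$ of Koml\'os, Major and Tusn\'ady \cite{KMT}. For recent work on such approximations for stationary sequences, see \cite{Sh}.

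Non-Gaussian limits occur in \cite[Ex.~2]{FK}, in \cite[Ex.~4.15]{BQ1} and, for the affine group, in \cite{Gr}. Functionals of the type \eqref{Psi} are familiar from queues and directed polymers \cite{GW,OY}. Our cancellation estimate is an analogue of the H\"older regularity of stationary measures, proved by Guivarc'h \cite{Gu} and, for a simple top exponent, by Aoun and Guivarc'h \cite{AG}. The Gaussian coupling rests on a theorem of G\"otze and Zaitsev \cite{GZ}. The idea of removing a random time change by a second coupling is taken from Merlev\`ede and Rio \cite{MR}.

Condition \eqref{moment} is stronger than the second logarithmic moment in \cite[Thm.~3.20]{BM}. A condition of this strength is needed for a logarithmic error already when $d=1$. We make no claim about individual entries of $X_t$.

\subsection*{Main results and structure of the paper}

Section \ref{sec:prelim} embeds a random walk in $X$ and collects known facts. The cancellation estimate is Theorem \ref{thm:neg} in Section \ref{sec:neg}. In Section \ref{sec:limit}, Theorem \ref{thm:main} gives \eqref{intro} jointly for the norm, the one-point motion and the exterior powers, under \eqref{nonsing} and \eqref{moment}. Theorem \ref{thm:BE} gives the rate $\log t/\sqrt t$ in the Prokhorov distance, and in the Kolmogorov distance if no letter vanishes. Example \ref{ex:sharp} shows that both rates are optimal. An auxiliary coupling is constructed in Appendix \ref{app}.

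\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Vectors are rows, matrices act from the right, and all vector norms are Euclidean. The constants $C,c>0$ may change from line to line. A family of random variables has \emph{exponential tails} if $\PP(|Z|>x)\le Ce^{-cx}$ for all its members $Z$, with the same constants. Sequences are identified with the step functions $t\mapsto R_{\lfloor t\rfloor}$.

A process $R$ is \emph{negligible} if for every $p$ there is $C$ with
\[
\PP\Big(\sup_{s\le t}|R_s|>C\log t\Big)\le Ct^{-p},\qquad t\ge2.
\]
Then $R_t=O(\log t)$ a.s., by the Borel-Cantelli lemma. We say that $R$ \emph{can be approximated} by a process $R'$ if, on extensions of the probability space of $R$,
\begin{enumerate}
\item[(a)] there is a copy of $R'$ with $\sup_{s\le t}|R_s-R'_s|=O(\log t)$ a.s., and
\item[(b)] for each $t\ge2$ there is a copy of $R'$ with $\PP(\sup_{s\le t}|R_s-R'_s|>C\log t)\le C/t$, where $C$ does not depend on $t$.
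\end{enumerate}
This relation is transitive, since couplings can be composed by means of regular conditional distributions.

\subsection{An embedded random walk}

As in \cite{BM}, let $\mu$ be the law of $X$ at an independent standard exponential time, and let $G_X$ be the closed group generated by its support. Let $G$ be the Zariski closure of $G_X$ in $\GL$, and let $H$ be the Zariski connected component of $\Id$ in $G$. It is a normal subgroup of finite index.

\begin{lemma}\label{lem:walk}
On an extension of the probability space there are i.i.d.\ pairs $(h_n,\theta_n)\in H\times[0,\infty)$ such that $\Gamma_n:=h_1\cdots h_n$ equals $X_{T_n}$, where $T_n:=\theta_1+\dots+\theta_n$, and:
\begin{enumerate}
\item $\E\theta_1>0$, and $\theta_n$ and $Y_n:=1+\log M(h_n)$ have exponential tails;
\item the support of $h_1$ generates a Zariski dense subsemigroup of $H$;
\item the total variation distance between the laws of $\Gamma_n$ and $\Gamma_{n+1}$ tends to $0$;
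\item with $J_t:=\max\{n:T_n\le t\}$, the process $\log M(\Gamma_{J_t}^{-1}X_t)$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an independent Poisson process of rate one and keep those of its points at which $X\in H$. By the strong Markov property, they cut $X$ into i.i.d.\ pieces. At the Poisson points the coset of $X$ performs a random walk on the finite group $G/H$. Hence the number of Poisson points in a piece has an exponential tail.

By \cite[Lemma 3.11]{BM}, condition \eqref{moment} gives $\E\sup_{s\le1}M(X_s)^\epsilon<\infty$. By the Cauchy-Schwarz inequality, a sum of i.i.d.\ variables with an exponential tail has an exponential tail whenever the number of summands has one. Since $\log M$ is subadditive, the length of a piece and the supremum of $\log M$ over it have exponential tails.

The semigroup generated by the support of $\mu$ is Zariski dense in $G$, so its intersection with $H$ is dense in $H$. Each element of this intersection splits, at the successive returns to $H$, into elements of the support of the increment over one piece.

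Finally, toss a fair coin for each $n$. According to the outcome, let $(h_n,\theta_n)$ be the increment and length of the next piece, or the \emph{idle step} $(\Id,0)$. This gives 3., because the total variation distance between the binomial laws with parameters $(n,\frac12)$ and $(n+1,\frac12)$ tends to $0$. As $\PP(J_t>Ct)\le Ce^{-ct}$, a union bound gives 4.
\end{proof}

We write $\Gamma_{j,n}=\Gamma_j^{-1}\Gamma_n$.

\subsection{Modules and the Iwasawa cocycle}

A \emph{module} is a finite-dimensional real rational representation of $H$, acting from the right. In any module the norms of $h$ and $h^{-1}$ are at most $CM(h)^C$. The Lyapunov spectrum of $(\Gamma_n)$ in a module is the union, with multiplicities, of the spectra in its composition factors, cf.\ \cite{FKi}.

\begin{proposition}\label{prop:facts}
There are a compact metric space $(\cP,\mathbf d)$ with a right action of $H$, a Euclidean space $\fa$, a vector $\vec\lambda\in\fa$ and a continuous map $\sigma:\cP\times H\to\fa$ with $\sigma(\xi,hh')=\sigma(\xi,h)+\sigma(\xi h,h')$, such that the following hold.
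\begin{enumerate}
\item $|\sigma(\xi,h)|\le C(1+\log M(h))$. The maps $\xi\mapsto\xi h$ and $\xi\mapsto\sigma(\xi,h)$ are Lipschitz with constant $CM(h)^C$.
\item For small $\gamma>0$, $\E\,\mathbf d(\xi\Gamma_n,\xi'\Gamma_n)^\gamma\le Ce^{-cn}\mathbf d(\xi,\xi')^\gamma$. Moreover, $n^{-1}\E\sigma(\xi,\Gamma_n)\to\vec\lambda$ uniformly in $\xi$.
\item Every simple module $V$ has a norm, a linear form $\chi_V$ on $\fa$ depending only on its isomorphism class, and non-zero subspaces $V_\xi$ with $V_\xi h=V_{\xi h}$, such that
\[
\norm{vh}=e^{\chi_V(\sigma(\xi,h))}\norm v,\qquad v\in V_\xi .
\]
\item The top Lyapunov exponent in $V$ is $\lambda_V:=\chi_V(\vec\lambda)$, and its multiplicity is $\dim V_\xi$.
\end{enumerate}
\end{proposition}

\begin{proof}[Source]
The unipotent radical of $H$ acts trivially on simple modules. Let $\cP$ and $\sigma$ be the flag variety and the Iwasawa cocycle of the reductive quotient. Then $\chi_V$ is the highest restricted weight, and the $V_\xi$ are the translates of its weight space. For 1.\ and 3.\ see \cite[Chapters 6, 8 and 13]{BQ2}, and for 2.\ see \cite[Chapters 10 and 13]{BQ2}. Assertion 4.\ holds because $\vec\lambda$ lies in the open Weyl chamber. This is the theorem of Guivarc'h-Raugi and Goldsheid-Margulis, see \cite[Chapter 10]{BQ2}.
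\end{proof}

Put $\xi_n=\xi\Gamma_n$, $S_n=\sigma(\xi,\Gamma_n)$ and $A_n=(S_n,T_n)$. \emph{All estimates below are uniform in the starting point $\xi$.} For small complex $z$, the operators $\varphi\mapsto\E_\xi[e^{\langle z,A_1\rangle}\varphi(\xi_1)]$ form an analytic family on the $\gamma$-H\"older functions. By 2., the operator at $z=0$ has a spectral gap. Analytic perturbation theory \cite{HH} therefore gives, for $z$ in a complex neighbourhood of $0$,
\begin{equation}\label{quasi}
\E_\xi\, e^{\langle z,A_n\rangle}=e^{n\Lambda(z)}w(z,\xi)+O(e^{-cn}).
\end{equation}
Here $\Lambda$ and $w(\cdot,\xi)$ are analytic and uniformly bounded, $\Lambda$ is real for real $z$, $\Lambda(0)=0$ and $w(0,\xi)=1$.

Consequently, each linear form $\ell$ has a drift $m_\ell$ and a variance $s_\ell^2\ge0$ such that $(\ell(A_n)-nm_\ell)/\sqrt n$ is bounded in $L^2$ and converges in law to $\mathcal N(0,s_\ell^2)$, uniformly in $\xi$.

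\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item Let $H$ act on a set. Suppose that $\rho(x,hh')\ge\rho(x,h)+\rho(xh,h')$, that $|\rho(x,h)|\le C(1+\log M(h))$, and that $\liminf_n n^{-1}\inf_x\E\rho(x,\Gamma_n)>b$. Then $\sup_x\PP(\rho(x,\Gamma_n)\le bn)\le Ce^{-cn}$.
\item If $|\Delta_n|\le CY_n$ and $\PP(|\Delta_n|>e^{-cn})\le Ce^{-cn}$ for all $n$, then $\sum_n|\Delta_n|$ has an exponential tail.
\item If $s_\ell=0$, then $\sup_n|\ell(A_n)-nm_\ell|$ has exponential tails.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Choose $k$ and $b'>b$ with $\inf_x\E\rho(x,\Gamma_k)>b'k$. By Taylor's formula, $\sup_x\E e^{-s\rho(x,\Gamma_k)}\le e^{-sb'k}$ for small $s>0$. Iterate this and apply Markov's inequality.

2. Outside an event of probability $Ce^{-cm}$ we have $\sum_{n\le m}Y_n\le Cm$ and $\sum_{n>m}|\Delta_n|\le C$.

3. By the spectral gap there is a bounded $\psi$ such that $\ell(A_n)-nm_\ell+\psi(\xi_n)$ is a martingale. Under the stationary law of $(\xi_n)$ its increments have variance $s_\ell^2=0$. So $\ell(A_n)-nm_\ell$ is a.s.\ bounded by a constant for some starting point $\xi'$. By parts 1.\ and 2.\ of Proposition \ref{prop:facts}, the differences between the increments started at $\xi$ and at $\xi'$ satisfy the hypotheses of 2.
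\end{proof}

We call simple modules $V,V'$ \emph{equivalent} if $(\chi_V-\chi_{V'})(S_n)$ has drift $0$ and variance $0$. A module is \emph{colocal} if it has exactly one simple submodule, its \emph{socle}.

\begin{lemma}\label{lem:alg}
Let $Q\ne0$ be a module.
\begin{enumerate}
\item $Q$ embeds in a finite direct sum of colocal quotients of $Q$ whose socles are isomorphic to simple submodules of $Q$. If $Q$ is not colocal, these are proper quotients.
\item Suppose that all simple submodules of $Q$ are equivalent to $U$. Then $Q$ has a filtration whose successive quotients $Q_i$ are colocal, with socle $U_i$ equivalent to $U$, and such that no composition factor of $Q_i/U_i$ is equivalent to $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Write the sum of all simple submodules as $\bigoplus_lV_l$ with $V_l$ simple. Let $K_l$ be maximal among the submodules that contain every $V_{l'}$ with $l'\ne l$, but not $V_l$. Every larger submodule contains $V_l$, so $Q/K_l$ is colocal with socle $V_l$. The intersection of the $K_l$ contains no simple submodule, and hence is zero.

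2. Choose a simple submodule $U_1$. Let $Q_1\supset U_1$ be maximal such that $Q_1/U_1$ has no composition factor equivalent to $U$. A second simple submodule of $Q_1$ would embed in $Q_1/U_1$, so $Q_1$ is colocal. By maximality, all simple submodules of $Q/Q_1$ are equivalent to $U$. Continue with $Q/Q_1$.
\end{proof}

\section{Negative moments of the one-point motion}\label{sec:neg}

The next theorem says that, in a colocal module, no vector is likely to grow much more slowly than the socle. Nothing is assumed about the other composition factors.

\begin{theorem}\label{thm:neg}
Let $(\Gamma_n)$ be as in Lemma \ref{lem:walk}, and let $Q$ be a colocal module with socle $U$. There are $\delta,C>0$ such that for all $n\ge1$, $\xi\in\cP$ and unit vectors $v\in Q$,
\[
\E_\xi\Big[\big(\norm{v\Gamma_n}\,e^{-\chi_U(S_n)}\big)^{-\delta}\Big]\le Cn^C .
\]
\end{theorem}

We first prove a qualitative version, then treat a socle that dominates all other factors, and finally turn to the general case.

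\subsection{Tightness at a fixed time}

\begin{lemma}\label{lem:tight}
Let $Q$ be colocal with socle $U$, and suppose that $U$ is not isomorphic to a composition factor of $Q/U$. For every $\beta>0$ there is $K$ such that for all $n$, $\xi$ and unit vectors $v\in Q$,
\[
\PP_\xi\big(\log\norm{v\Gamma_n}-\chi_U(S_n)<-K\big)\le\beta .
\]
\end{lemma}

\begin{proof}
Let $\cA\subset\operatorname{End}(Q)$ be the algebra spanned by the image of $H$. We claim that there are $k$ and $c>0$ with
\begin{equation}\label{remez}
\PP\big(|\varphi(\Gamma_k)|<c\norm\varphi\big)\le\beta/2\qquad\text{for all }\varphi\in\cA^*.
\end{equation}
If not, compactness gives for each $k$ some $\varphi_k\ne0$ with $\PP(\varphi_k(\Gamma_k)=0)\ge\beta/2$. Let $H$ act on $\cA^*$ by $(\varphi h)(a)=\varphi(ha)$. By Lemma \ref{lem:walk}.3, any weak limit point of the laws of $\varphi_k\Gamma_k$ in the projective space of $\cA^*$ is stationary. It charges the closed hyperplane $\{\varphi:\varphi(\Id)=0\}$, and hence so does some ergodic stationary measure $\pi$.

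We now use Furstenberg's argument \cite{Fu}. Among the subspaces of minimal dimension charged by $\pi$, finitely many have maximal mass. By stationarity they are a.s.\ permuted by $h_1$, and hence by all of $H$. As $H$ is connected, each of them is invariant. By ergodicity, $\pi$ is carried by one such subspace $E$, and it charges no proper subspace of $E$. Thus $E$ lies in the hyperplane. By invariance, every $\varphi\in E$ then vanishes on $H$, so $E=0$. This contradiction proves \eqref{remez}.

Next consider the two-sided ideal $\cI=\{a\in\cA:Qa\subset U\}$. The algebra $\cA/\cI$ acts faithfully on $Q/U$, so all its simple modules are composition factors of $Q/U$. Therefore $U\cI\neq0$. The submodule $\{v:v\cI=0\}$ does not contain $U$, and so it is zero. It follows that $v\cI=U$ for every $v\ne0$. By compactness of the unit sphere, for all unit vectors $v\in Q$ and $u\in U$ there is $a\in\cA$ with $va=u$ and $\norm a\le C$.

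Let $n\ge k$ and condition on $g=\Gamma_{k,n}$. Choose a unit vector $u\in U$ with $\norm{ug}=\norm{g|_U}$. The form $\varphi(a)=\langle vag,ug\rangle/\norm{ug}$ has norm at least $\norm{g|_U}/C$. By \eqref{remez}, with probability at least $1-\beta/2$,
\[
\norm{v\Gamma_n}\ge|\varphi(\Gamma_k)|\ge c\norm{g|_U}\ge c\,e^{\chi_U(S_n-S_k)} .
\]
The term $S_k$, and the cases $n<k$, are controlled by $C(Y_1+\dots+Y_k)$.
\end{proof}

\subsection{The case of a dominant socle}

\begin{lemma}\label{lem:dom}
Let $N$ be colocal with socle $U$, and suppose that $\lambda_V<\lambda_U$ for all composition factors $V$ of $N/U$. The case $N=U$ is allowed. Then $\sup_n|\log\norm{v\Gamma_n}-\chi_U(S_n)|$ has exponential tails, uniformly in $\xi$ and in unit vectors $v\in N$.
\end{lemma}

\begin{proof}
Extend to $N$ the norm on $U$ from Proposition \ref{prop:facts}, and put $\rho_n=\log\norm{v\Gamma_n}-\chi_U(S_n)$. By Lemma \ref{lem:tight} the negative parts $\rho_n^-$ are tight, and $\rho_n/n$ is bounded in $L^2$. So $\E\rho_n^-=o(n)$ uniformly. By Lemma \ref{lem:basic}.1, for each $\kappa>0$,
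\begin{equation}\label{ld}
\PP(\rho_n\le-\kappa n)\le Ce^{-cn}.
\end{equation}

Let $r=\dim U_\xi$. Since $\Gamma_n$ acts on $U_\xi$ as a similarity, a comparison of volumes gives
\[
\dist(v\Gamma_n,U_{\xi_n})\,e^{-\chi_U(S_n)}\le\norm{\wedge^{r+1}(\Gamma_n|_N)}\,e^{-(r+1)\chi_U(S_n)} .
\]
Both sides vanish if $\dim N=r$. Otherwise we use that the top exponent $\lambda_U$ of $N$ has multiplicity exactly $r$. By Lemma \ref{lem:basic}.1 there is then $\kappa>0$ such that the right-hand side is at most $e^{-3\kappa n}$ outside an event of probability $Ce^{-cn}$. Together with \eqref{ld}, this shows that $D_n:=\dist(v\Gamma_n,U_{\xi_n})/\norm{v\Gamma_n}$ satisfies $\PP(D_n>e^{-2\kappa n})\le Ce^{-cn}$.

Comparing $v\Gamma_n/\norm{v\Gamma_n}$ with a nearest unit vector of $U_{\xi_n}$, we find $|\rho_{n+1}-\rho_n|\le CM(h_{n+1})^CD_n$. We also have $|\rho_{n+1}-\rho_n|\le CY_{n+1}$. Now apply Lemma \ref{lem:basic}.2.
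\end{proof}

\subsection{The general case}

We single out a subspace $N$ to which Lemma \ref{lem:dom} applies. While the motion stays close to $N$, it loses only a bounded amount against the socle, however long this lasts. Once it is away from $N$, it gains an amount of order $\sqrt m$ on average in $m$ steps. For large $m$ the gain pays for the loss.

\begin{proof}[Proof of Theorem \ref{thm:neg}]
We use induction on $\dim Q$, and write $R_j=\chi_U(S_j)$.

\emph{Step 1: Rescaling.}
Let $Q_1,\dots,Q_s$ be as in Lemma \ref{lem:alg}.2, numbered from the bottom of the filtration. Using orthogonal complements, identify $Q$ as a Euclidean space with the module $\widetilde Q=\bigoplus_iQ_i$. For $0<\eps\le1$ let $D_\eps$ multiply $Q_i$ by $\eps^{-i}$, and put $h^\eps=D_\eps^{-1}hD_\eps$. Let $h^0$ denote the block diagonal action on $\widetilde Q$. Then
\begin{equation}\label{pert}
\norm{h^\eps-h^0}\le C\eps M(h)^C,\qquad M(h^\eps)\le CM(h)^C,\qquad 0\le\eps\le1 .
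\end{equation}
Set $v_j=e^{-R_j}v\Gamma_j^\eps$. The pair $(v_j,\xi_j)$ is a Markov chain, homogeneous in $v$. We shall find $\alpha,\delta,c_0>0$ such that
\begin{equation}\label{goal}
\E\norm{v_n}^{-\delta}\le C\qquad\text{for }\norm v=1\text{ and }\eps=c_0n^{-2/\alpha}.
\end{equation}
This proves the theorem, because $\norm{D_\eps}\norm{D_\eps^{-1}}\le\eps^{-s}$.

Let $N_i\supset U_i$ be a submodule of $Q_i$ that is maximal such that all composition factors $V$ of $N_i/U_i$ have $\lambda_V<\lambda_U$. Put
\[
N=\bigoplus_iN_i\subset\widetilde Q,\qquad\zeta(v)=\dist(v,N)/\norm v .
\]
By Lemmas \ref{lem:dom} and \ref{lem:basic}.3, for all small $\alpha\in(0,1)$,
\begin{equation}\label{Nmom}
\E\sup_j\norm{e^{-R_j}\Gamma^0_j|_N}^{3\alpha}\le C,\qquad
\E\sup_j\norm{e^{-R_j}a\Gamma^0_j}^{-3\alpha}\le C\norm a^{-3\alpha}\quad(0\neq a\in N).
\end{equation}
If $N=\widetilde Q$, then $\zeta\equiv0$ and all statements below about vectors outside $N$ are void. This covers the start of the induction.

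\emph{Step 2: Growth modulo $N$.}
For a unit vector $z\in\widetilde Q/N$ put $G_m=\log\norm{z\Gamma_m^0}-R_m$. We claim that there is $c_1>0$ such that, for large $m$ and uniformly in $z$,
\begin{equation}\label{growth}
\PP(G_m\ge c_1\sqrt m)\ge\tfrac14,\qquad\E(G_m^-)^2\le Cm .
\end{equation}
By Lemma \ref{lem:alg}.1, $z$ has norm at least $c$ in one of finitely many colocal quotients of $\widetilde Q/N$. The socle $V$ of that quotient is isomorphic to a simple submodule of some $Q_i/N_i$. By the induction hypothesis,
\[
G_m\ge(\chi_V-\chi_U)(S_m)-\Xi_m,\qquad\text{where }\Xi_m\ge0\text{ and }\E\,\Xi_m^2\le C(\log m)^2 .
\]
The maximality of $N_i$ gives $\lambda_V\ge\lambda_U$, and $V$ is not equivalent to $U$. So $(\chi_V-\chi_U)(S_m)$ has either positive drift, or zero drift and positive variance. The central limit theorem and the $L^2$ bound stated after \eqref{quasi} now give \eqref{growth}.

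\emph{Step 3: An almost superharmonic function.}
Write $v=a+z$ with $a\in N$ and $z\perp N$, and define
\[
f(v,\xi)=\E_\xi\sup_{j\ge0}\big(\norm{e^{-R_j}a\Gamma_j^0}+\norm z\big)^{-\alpha}.
\]
By \eqref{Nmom}, $c\norm v^{-\alpha}\le f(v,\xi)\le C\norm v^{-\alpha}$. For $p,q>0$ we have $|p^{-\alpha}-q^{-\alpha}|\le|p-q|^\alpha(pq)^{-\alpha}$. H\"older's inequality with three factors and \eqref{Nmom} thus give
\begin{equation}\label{holder}
|f(v,\xi)-f(v',\xi)|\le C\norm{v-v'}^\alpha\norm v^{-\alpha}\norm{v'}^{-\alpha}.
\end{equation}
Let $\norm v=1$ and $\zeta(v)\le\frac12$, and put $a_1=e^{-R_1}ah_1^0$. Then $\E f(a_1,\xi_1)\le f(a,\xi)$, since the left-hand side is the same expectation with the supremum restricted to $j\ge1$. By \eqref{pert},
\[
\norm{v_1-a_1}\le CM(h_1)^C(\zeta(v)+\eps),\qquad\norm{v_1}^{-1}+\norm{a_1}^{-1}\le CM(h_1)^C .
\]
Apply \eqref{holder} to $(v_1,a_1)$ and to $(v,a)$, and fix $\alpha$ so small that the resulting power of $M(h_1)$ is integrable. We obtain a constant $C_1$ with
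\begin{equation}\label{super}
\E f(v_1,\xi_1)\le f(v,\xi)\exp\big(C_1(\zeta(v)^\alpha+\eps^\alpha)\big)\qquad\text{whenever }\zeta(v)\le\tfrac12 .
\end{equation}

\emph{Step 4: The loss near $N$.}
Put $b=16^{1/\alpha}$. We claim that there are $m_1$ and $\eta_1\in(0,\frac12]$ such that
\begin{equation}\label{escape}
\PP\big(\zeta(v_{m_1})\ge b\,\zeta(v)\big)\ge\tfrac18\qquad\text{whenever }\sqrt\eps\le\zeta(v)\le\eta_1 .
\end{equation}
Let $\norm v=1$ and $\zeta=\zeta(v)$. By \eqref{Nmom} and \eqref{pert} there are $K$, independent of $m$, and $K_m$ such that, with probability at least $7/8$,
\[
e^{-R_m}\norm{\Gamma^0_m|_N}\le K,\qquad e^{-R_m}\norm{\Gamma_m^0}\le K_m,\qquad e^{-R_m}\norm{\Gamma_m^\eps-\Gamma_m^0}\le K_m\eps .
\]
Intersect this event with the one in \eqref{growth}. If $\eps\le\zeta^2$ and $K_m\zeta\le\frac12$, then with probability at least $1/8$,
\[
\zeta(v_m)\ge\frac{\zeta e^{c_1\sqrt m}-K_m\eps}{K+K_m(\zeta+\eps)}\ge\zeta\,\frac{e^{c_1\sqrt m}-1}{K+1}.
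\]
Choosing first $m=m_1$ and then $\eta_1$ proves \eqref{escape}.

For $0<\eta\le\eta_1$ let $\tau=\inf\{j\ge0:\zeta(v_j)\ge\eta\}$, and for $l\ge1$ let $E_l=\{\zeta\ge\max(\eta b^{-l},\sqrt\eps)\}$. Iterating \eqref{escape} gives $\PP(\tau\le lm_1)\ge8^{-l}$ for every starting point in $E_l$. By the strong Markov property, the expected number of visits to $E_l$ before $\tau$ is at most $lm_18^l$, for any starting point. Therefore
\[
\E\sum_{j<\tau\wedge n}\big(\zeta(v_j)^\alpha+\eps^\alpha\big)\le2n\eps^{\alpha/2}+\sum_{l\ge1}(\eta b^{1-l})^\alpha\,lm_18^l\le2c_0^{\alpha/2}+C\eta^\alpha .
\]
Fix $\eta$, and an upper bound for $c_0$, so that this is at most $1/(2C_1)$.

Put $I_j=C_1\sum_{i<\tau\wedge j}(\zeta(v_i)^\alpha+\eps^\alpha)$. Then $\E I_n\le\frac12$ for every starting point. As in Khasminskii's lemma, the Markov property gives $\E I_n^p\le p!\,2^{-p}$ for all $p\in\mathbb N$, and hence $\E e^{I_n}\le2$. By \eqref{super}, $f(v_{\tau\wedge j},\xi_{\tau\wedge j})e^{-I_j}$ is a supermartingale. The Cauchy-Schwarz inequality yields $\E\norm{v_{\tau\wedge j}}^{-\alpha/2}\le C$ for $\norm v=1$ and $j\le n$. By Jensen's inequality there is $C_2\ge0$, independent of $n$ and $c_0$, such that
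\begin{equation}\label{loss}
\E\norm{v_{\tau\wedge j}}^{-\delta}\le e^{\delta C_2},\qquad\norm v=1,\quad j\le n,\quad0<\delta\le\alpha/2 .
\end{equation}

\emph{Step 5: The gain away from $N$.}
Let $\norm v=1$ and $\zeta(v)\ge\eta$, and first take $\eps=0$. Then $\log\norm{v_m}\ge\log\eta+G_m$, where $z$ is the normalised class of $v$ modulo $N$. By \eqref{growth}, for large $m$,
\[
\E(\log\norm{v_m})^+\ge\tfrac14(c_1\sqrt m+\log\eta).
\]
Apply Lemma \ref{lem:tight} to the largest component of $v$ in $\bigoplus_iQ_i$, and use Lemma \ref{lem:basic}.3. This gives for each $\beta>0$ a constant $K_\beta$ with $\PP(\log\norm{v_m}<-K_\beta)\le\beta$ for all $m$. By the Cauchy-Schwarz inequality and \eqref{growth},
\[
\E(\log\norm{v_m})^-\le K_\beta+\sqrt\beta\,\big(|\log\eta|+C\sqrt m\big).
\]
Choose $\beta$ with $C\sqrt\beta\le c_1/8$. We can then fix $m$ such that $\E\log\norm{v_m}\ge C_2+2$ for all these $v$.

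By \eqref{pert}, passing from $\eps=0$ to $\eps>0$ changes $\log\norm{v_m}$ by at most $\log(1+C\eps M(\Gamma_m)^C)$. We may thus fix $c_0$ so that $\E\log\norm{v_m}\ge C_2+1$ for all $\eps\le c_0$. Since $|\log\norm{v_m}|\le C(Y_1+\dots+Y_m)$, Taylor's formula gives, for a sufficiently small $\delta\in(0,\alpha/2]$,
\begin{equation}\label{gain}
\E\norm{v_m}^{-\delta}\le e^{-\delta C_2},\qquad\norm v=1,\quad\zeta(v)\ge\eta .
\end{equation}

\emph{Step 6: Conclusion.}
Let $q_j$ be the supremum of $\E_\xi\norm{v_j}^{-\delta}$ over all $\xi$ and all unit vectors $v$. Let $p_j$ be the same supremum restricted to $\zeta(v)\ge\eta$, with $p_j=0$ if there is no such $v$. The Markov property at $\tau\wedge j$ and at $m$, with \eqref{loss} and \eqref{gain}, gives
\[
q_j\le e^{\delta C_2}\max(1,p_0,\dots,p_j)\quad(j\le n),\qquad p_j\le e^{-\delta C_2}q_{j-m}\quad(m\le j\le n).
\]
Hence $p_j\le\max(1,p_0,\dots,p_{m-1})$ for all $j\le n$. For small $\delta$ the right-hand side is bounded uniformly in $\eps$. Thus $q_n\le C$, which is \eqref{goal}.
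\end{proof}

\section{Limit theorems for the norm and the one-point motion}\label{sec:limit}

From now on we fix a starting point $\xi\in\cP$.

\subsection{A last passage formula}

\begin{proposition}\label{prop:lpp}
For every module $Q$ and every $v\in Q\setminus\{0\}$ there is a finite set $\cV$ of words such that $\log\norm{v\Gamma_n}-\Psi_n^{\cV}(S)$ is negligible. Each letter is of the form $\chi_V$ for a composition factor $V$ of $Q$.
\end{proposition}

\begin{proof}
We use induction on $\dim Q$. Suppose first that $Q$ is not colocal. By Lemma \ref{lem:alg}.1, $\norm{v\Gamma_n}$ is comparable to the maximum of its norms in finitely many proper quotients. We take the union of the sets of words over those quotients in which $v$ does not vanish.

Now let $Q$ be colocal with socle $U$. If $v\in U$, take $\cV=\{(\chi_U)\}$ and use Lemma \ref{lem:dom}. Otherwise let $\bar v\ne0$ be the class of $v$ in $Q/U$, and fix $p$. Apply Theorem \ref{thm:neg} to $Q$ and Lemma \ref{lem:dom} to a basis of $U$, conditionally on $h_1,\dots,h_j$. By a union bound, outside an event of probability $Ct^{-p}$ we have for all $0\le j\le n\le t$
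\[
\norm{v\Gamma_n}\ge t^{-C}\norm{v\Gamma_j}e^{\chi_U(S_n-S_j)},\qquad\norm{\Gamma_{j,n}|_U}\le t^Ce^{\chi_U(S_n-S_j)},\qquad M(h_{j+1})\le t^C .
\]
The first inequality bounds $\log\norm{v\Gamma_n}$ from below, up to $C\log t$, by
\begin{equation}\label{rec}
\max_{0\le j\le n}\big(\log\norm{\bar v\Gamma_j}+\chi_U(S_n-S_j)\big).
\end{equation}

For the upper bound, write $v\Gamma_j=u_j+y_j$ with $u_j\in U$ and $y_j\perp U$, so that $\norm{y_j}=\norm{\bar v\Gamma_j}$. Then $e_j:=y_{j-1}h_j-y_j$ lies in $U$ and satisfies $\norm{e_j}\le CM(h_j)^C\norm{y_j}$. Moreover,
\[
v\Gamma_n=y_n+u_0\Gamma_n+\sum_{j=1}^ne_j\Gamma_{j,n}.
\]
On the same event, $\log\norm{v\Gamma_n}$ therefore exceeds \eqref{rec} by at most $C\log t$, where $C$ may depend on $v$. It remains to append the letter $\chi_U$ to each word for $\bar v$.
\end{proof}

\subsection{The strong approximation}

We need the following coupling, which is constructed in Appendix \ref{app}. A process $(\xi_n,A_n)$ with $A_0=0$ is \emph{Markov additive} if the law of $(\xi_{n+1},A_{n+1}-A_n)$ given the past depends only on $\xi_n$.

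\begin{proposition}\label{prop:kmt}
Let $(\xi_n,A_n)$ be Markov additive, with $\xi_n$ in a compact metric space and $A_n\in\R^k$. Suppose that \eqref{quasi} holds uniformly in the starting point, with $\Lambda$ and $w$ as described there, and that $\nabla^2\Lambda(0)$ is positive definite. Then $A$ can be approximated by a Brownian motion with drift.
\end{proposition}

\begin{lemma}\label{lem:time}
The process $(S_{J_t})_{t\ge0}$ can be approximated by a possibly degenerate Brownian motion in $\fa$ with drift $\vec\lambda/\E\theta_1$.
\end{lemma}

\begin{proof}
Apply Proposition \ref{prop:kmt} to the projection of $A=(S,T)$ on the range of $\nabla^2\Lambda(0)$, and Lemma \ref{lem:basic}.3 to its projection on the kernel. This shows that $A$ can be approximated by a Brownian motion with drift $(W,\Theta)$, where $\Theta$ has drift $\E\theta_1>0$.

Let $\kappa_s=\inf\{r:\Theta_r>s\}$, so that $\Theta_{\kappa_s}=s$. By the strong Markov property, $(W_{\kappa_s})_{s\ge0}$ is a L\'evy process. Its supremum over $[0,1]$ has an exponential tail, because $\kappa_1$ has one.

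In any of the couplings, put $\Delta_t=\sup_{r\le t}|A_r-(W_r,\Theta_r)|$. For suitable constants, the following hold outside an event of probability $Ct^{-2}$. First, $J_t+1\le Ct$ and $\kappa_t\le Ct$. Second, $\theta_j\le C'\log t$ for $j\le Ct$. Third, for $0\le r\le r'\le Ct$,
\[
\Theta_{r'}-\Theta_r\ge c(r'-r)-C'\log t,\qquad|W_{r'}-W_r|\le C'(r'-r+\log t).
\]
For $s\le t$ we then have $|\Theta_{J_s}-\Theta_{\kappa_s}|=|\Theta_{J_s}-s|\le\Delta_{Ct}+C'\log t$. Hence $|J_s-\kappa_s|$, and with it $|S_{J_s}-W_{\kappa_s}|$, is at most a constant times $\Delta_{Ct}+\log t$. So $(S_{J_s})$ can be approximated by $(W_{\kappa_s})$.

This L\'evy process is deterministic in the directions where its variance vanishes. In the other directions, Proposition \ref{prop:kmt} applies at integer times with a one-point state space. The oscillation between integer times is negligible. Transitivity gives the approximation, and the law of large numbers identifies the drift.
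\end{proof}

\begin{theorem}\label{thm:main}
Let $L$ be a L\'evy process in $\R^{d\times d}$ satisfying \eqref{nonsing} and \eqref{moment}, with stochastic exponential $X$. There is $k\ge1$ with the following property. Let $F$ be one of the functions
\[
F(a)=\norm a,\qquad F(a)=\norm{ya}\quad(y\in\R^d\setminus\{0\}),\qquad F(a)=\norm{\wedge^ja}\quad(1\le j\le d).
\]
Then there are $\lambda\in\R$, a finite set $\cW$ of words on $\R^k$ and $C>0$, all depending on $F$, such that:
\begin{enumerate}
\item On an extension of the probability space there is a standard Brownian motion $B$ in $\R^k$, the same for all $F$, with
\[
\log F(X_t)=\lambda t+\Psi_t^{\cW}(B)+O(\log t)\quad\text{a.s.\ as }t\to\infty .
\]
\item For each $t\ge2$ there is a standard Brownian motion $B$ in $\R^k$, again on an extension and the same for all $F$, with
\[
\PP\Big(\sup_{s\le t}\big|\log F(X_s)-\lambda s-\Psi_s^{\cW}(B)\big|>C\log t\Big)\le\frac Ct .
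\]
\end{enumerate}
One has $\Psi^{\cW}_t(B)=u(B_t)$ for a single linear form $u$, possibly zero, in each of two cases: if $G_X$ is strongly irreducible and $F(a)$ is $\norm a$ or $\norm{ya}$; and if the top Lyapunov exponent of $X$ is simple and $F(a)=\norm a$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:lpp} to $y$, or to the vectors of a basis of $\R^d$ or $\wedge^j\R^d$, and take the union $\cV$ of the sets of words. Then $\log F(\Gamma_n)-\Psi_n^{\cV}(S)$ is negligible. Idle steps do not move $S$, and all other steps take positive time. Hence $\Psi^{\cV}_{J_t}(S)=\Psi_t^{\cV}(S_{J_\cdot})$. By Lemma \ref{lem:walk}.4 and the bound $\PP(J_t>Ct)\le Ce^{-ct}$, the process $\log F(X_t)-\Psi_t^{\cV}(S_{J_\cdot})$ is negligible.

The functional $\Psi_t^{\cV}$ is Lipschitz for the supremum norm on $[0,t]$, with a constant independent of $t$. By Lemma \ref{lem:time} we may therefore replace $S_{J_t}$ by $W_t=t\vec\lambda/\E\theta_1+\Sigma(B_t)$, where $\Sigma:\R^k\to\fa$ is linear and $B$ is a standard Brownian motion. These couplings do not depend on $F$.

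Let $\lambda$ be the largest drift of $\chi(W)$ over the letters $\chi$ of $\cV$, and call a letter \emph{leading} if it attains $\lambda$. Delete all other letters, discard the words that become empty, and call the result $\cV'$. Since \eqref{Psi} allows intervals of length zero, $\Psi^{\cV'}_t(W)\le\Psi_t^{\cV}(W)$.

Conversely, let $\chi$ be leading and $\chi'$ not. Then $(\chi'-\chi)(W)$ has negative drift, so $\sup_{s\le s'\le t}(\chi'-\chi)(W_{s'}-W_s)$ is negligible. In each word, replace every maximal run of non-leading letters by copies of an adjacent leading letter. If the word has no leading letter, use any fixed one. The functional of the new word is at most $\Psi_t^{\cV'}(W)$. Hence $\Psi_t^{\cV}(W)-\Psi_t^{\cV'}(W)$ is negligible. Finally, $\Psi_t^{\cV'}(W)=\lambda t+\Psi_t^{\cW}(B)$, where $\cW$ arises from $\cV'$ by composing each letter with $\Sigma$. This proves 1.\ and 2.

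If $G_X$ is strongly irreducible, then $\R^d$ is a simple $H$-module, because a submodule has only finitely many translates under $G$. If the top exponent is simple, only one composition factor of $\R^d$ attains it. In both cases there is just one leading letter.
\end{proof}

\begin{remark}
The $j$-th singular value of $a$ is $\norm{\wedge^ja}/\norm{\wedge^{j-1}a}$. Theorem \ref{thm:main} therefore approximates the logarithms of all singular values of $X_t$, and $\log|\det X_t|$, jointly and with error $O(\log t)$. It also gives $t^{-1}\log F(X_t)\to\lambda$ a.s.
\end{remark}

\subsection{Berry-Esseen bounds}

\begin{theorem}\label{thm:BE}
Assume \eqref{nonsing} and \eqref{moment}, and let $F$, $\lambda$ and $\cW$ be as in Theorem \ref{thm:main}. Put $Z_t=(\log F(X_t)-\lambda t)/\sqrt t$ and $Z=\Psi_1^{\cW}(B)$. Then the following hold for $t\ge2$.
\begin{enumerate}
\item The Prokhorov distance between the laws of $Z_t$ and $Z$ is at most $C\log t/\sqrt t$.
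\item If no letter of $\cW$ is zero, and in particular if $\PP(Z<0)>0$, then
\[
\sup_{x\in\R}\big|\PP(Z_t\le x)-\PP(Z\le x)\big|\le\frac{C\log t}{\sqrt t}.
\]
\item In all cases, this bound holds for the supremum over $|x|\ge x_0$, for any $x_0>0$ and with $C$ depending on $x_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Brownian scaling, $\Psi_t^{\cW}(B)/\sqrt t$ has the law of $Z$. Theorem \ref{thm:main}.2 thus gives a coupling with $\PP(|Z_t-Z|>C\log t/\sqrt t)\le C/t$. This proves 1. It also reduces 2.\ and 3.\ to the Lipschitz continuity of $x\mapsto\PP(Z\le x)$, on $\R$ and on $\{|x|\ge x_0/2\}$ respectively.

Suppose that all letters have norm at least $u_*>0$. Restrict the times in \eqref{Psi} to a dyadic grid in $[0,1]$. This gives a function $\psi$ of a standard Gaussian vector $G$, which is a maximum of finitely many linear forms of norm at least $u_*$. Hence $|\nabla\psi|\ge u_*$ and $\langle x,\nabla\psi(x)\rangle=\psi(x)$ almost everywhere, and the Laplacian of $\psi$ is a non-negative measure. Let $g\ge0$ be smooth and non-decreasing, with $g'$ compactly supported. Gaussian integration by parts gives
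\[
u_*^2\,\E g'(\psi(G))\le\E\big[g(\psi(G))\langle G,\nabla\psi(G)\rangle\big]\le\norm g_\infty\,\E Z^+ .
\]
Refining the grid, we find that $Z$ has a density bounded by $\E Z^+/u_*^2$.

If some letter is zero, then $Z\ge0$. As $\Psi_1^{\cW}$ is convex and Gaussian measures are log-concave, $x\mapsto\log\PP(Z\le x)$ is concave. It is finite for $x>0$, because $Z\le C\sup_{s\le1}|B_s|$. Being also non-decreasing, it is Lipschitz on $[x_0/2,\infty)$, and hence so is $\PP(Z\le x)$.
\end{proof}

\begin{example}\label{ex:sharp}
Let $B$ be a real standard Brownian motion and $a=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$.
\begin{enumerate}
\item For $L_t=(B_t+t/2)\Id+ta$ we get $X_t=e^{B_t}(\Id+ta)$, and so $\log\norm{X_t}=B_t+\log t+o(1)$ with a deterministic remainder. Then $Z$ is standard normal, and both distances in Theorem \ref{thm:BE} are of exact order $\log t/\sqrt t$. The rate $t^{-1/2}$ of \cite{BM,BaM} is thus false without further assumptions, even when the limit is Gaussian.
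\item For the block diagonal process $X_t=\operatorname{diag}(e^{B_t},\Id+ta)$ we have $Z_t>0$, whereas $Z=B_1^+$ has an atom at $0$. So the condition in Theorem \ref{thm:BE}.2 cannot simply be dropped.
\item Let $d=1$ and let $L$ be $e-1$ times a Poisson process. Then $\log X_t$ is that Poisson process. By B\'artfai's theorem \cite{Ba}, it cannot be coupled with a Brownian motion with drift with an a.s.\ error $o(\log t)$. So the rate in Theorem \ref{thm:main}.1 is optimal.
\end{enumerate}
\end{example}

\begin{remark}
The proofs use $X$ only through Lemma \ref{lem:walk}. Let $g_1,g_2,\dots$ be i.i.d.\ in $\GL$ with $\E M(g_1)^\epsilon<\infty$ for some $\epsilon>0$. The lemma then holds for $X_t=g_1\cdots g_{\lfloor t\rfloor}$, with $\mu$ the law of $g_1$ and the integers in place of the Poisson points. Hence Theorems \ref{thm:main} and \ref{thm:BE} hold for all such products.
\end{remark}

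\appendix
\section{Strong approximation of Markov additive processes}\label{app}

We use the following form of \cite[Thm.~1.1 and (1.5)]{GZ}. Let $Z_1,\dots,Z_n$, $n\ge2$, be i.i.d.\ in $\R^k$ with mean $0$ and covariance $\Id$. Assume that their log-Laplace transform $\varphi$ is analytic for complex $|z|<1/\tau$, and that $|\partial_u\partial_v^2\varphi(z)|\le\tau|u||v|^2$ there for all $u,v\in\R^k$. Assume also that $\mathcal N(0,\Id/3)$ is a convolution factor of their law. If $\tau\le\tau_0(k)$, they can be coupled with i.i.d.\ standard normal vectors $G_i$ so that
\begin{equation}\label{GZ}
\PP\Big(\max_{j\le n}\Big|\sum_{i\le j}(Z_i-G_i)\Big|>C_k\tau\log n\Big)\le\frac1n .
\end{equation}
The next lemma provides the law to which this will be applied. We write $z^2=\sum_iz_i^2$.

\begin{lemma}\label{lem:q}
Let $\Lambda$ be analytic near $0\in\mathbb C^k$ and real for real arguments, with $\Lambda(z)=z^2/2+O(|z|^3)$. There is $c>0$ such that for all large real $m$ some compactly supported probability measure $q$ satisfies
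\[
\int e^{\langle z,x\rangle}q(dx)=e^{m\Lambda(z)}\big(1+O(e^{-cm})\big),\qquad|z|\le c .
\]
\end{lemma}

\begin{proof}
Put $K(z)=m(\Lambda(z)-z^2/2)$, so that $|K(z)|\le C_0m|z|^3$ near $0$. Fix a small $r>0$ with $C_0r\le1/400$. Let $P$ be the Taylor polynomial of $e^K$ of degree $D=\lfloor mr^2/100\rfloor$. By Cauchy's estimate, the homogeneous part of degree $j$ of $e^K$ is at most $e^{C_0mr^3}(|z|/r)^j$ in modulus. Hence
\[
|P-e^K|\le e^{C_0mr^3}2^{-D}\le2e^{-cm}\quad(|z|\le r/2),\qquad|P|\le2e^{C_0mr^3}(2|z|/r)^D\quad(|z|\ge r/2).
\]
In particular, $|P(z)|\le3e^{m|z|^2/8}$ on all of $\mathbb C^k$.

The function $\hat f(z)=P(z)e^{mz^2/2}$ is the Laplace transform of a real function $f$, namely a polynomial times a Gaussian density. For every $y\in\R^k$,
\[
f(x)=(2\pi)^{-k}\int_{\R^k}\hat f(y+iu)e^{-\langle y+iu,x\rangle}\,du,\qquad|\hat f(y+iu)|\le3e^{5m|y|^2/8-3m|u|^2/8}.
\]
The choice $y=x/m$ gives $|f(x)|\le Ce^{-3|x|^2/(8m)}$.

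Let $|x|\le\beta m$ with $\beta\le r/8$ small. Choose instead $y$ with $\nabla\Lambda(y)=x/m$ and $|y|\le2\beta$. Then
\[
(2\pi)^ke^{\langle y,x\rangle-m\Lambda(y)}f(x)=\int_{|u|\le r/4}e^{m(\Lambda(y+iu)-\Lambda(y)-i\langle u,\nabla\Lambda(y)\rangle)}\,du+O(e^{3\beta^2m-cm}),
\]
where $c$ does not depend on $\beta$. For small $r$ the integrand is at most $e^{-m|u|^2/4}$ in modulus. After the substitution $u\mapsto u/\sqrt m$, dominated convergence shows that the integral is asymptotic to $(2\pi/m)^{k/2}(\det\nabla^2\Lambda(y))^{-1/2}$, uniformly in $y$. So $f>0$ on $\{|x|\le\beta m\}$ if $\beta$ is small and $m$ is large.

Let $q$ be the normalised restriction of $f$ to this ball. For $|z|\le\beta/8$, the discarded part contributes $O(e^{-cm})$ to $\hat f(z)$. Since $|e^{-m\Lambda(z)}|\le e^{m|z|^2}$, the relative error is exponentially small on a smaller ball.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:kmt}]
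After centring and a linear change of variables, we may assume $\Lambda(z)=z^2/2+O(|z|^3)$. Then \eqref{quasi} persists on a smaller neighbourhood. Let $n$ be large and $m=\lceil K\log n\rceil$, with $K$ a large constant. We construct a coupling on $[0,nm]$.

\emph{A convolution identity.} Apply Lemma \ref{lem:q} to $2\Lambda(z)-z^2/2$ and $m/2$, and convolve the result with $\mathcal N(0,m\Id/2)$. This gives a law $q$ with log-Laplace transform $m\Lambda(z)+O(e^{-cm})$ for $|z|\le c$.

Let $G\sim\mathcal N(0,m\Id)$ be independent of the chain. Let $r_\xi$ and $r'_\xi$ be the laws of $A_m+G$ and $A_{2m}+G$ under $\PP_\xi$. By \eqref{quasi}, the Fourier transforms of $r'_\xi$ and $q*r_\xi$ differ by $O(e^{-cm})$ at frequencies $|u|\le c$. At all frequencies they differ by at most $2e^{-m|u|^2/2}$. So their densities differ by $O(e^{-cm})$, uniformly. By Chernoff's bound, both measures give mass $O(e^{-cm})$ to $\{|x|>m\}$. Hence
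\begin{equation}\label{TV}
\sup_\xi\norm{r'_\xi-q*r_\xi}_{\mathrm{TV}}\le Ce^{-cm}.
\end{equation}

\emph{Reduction to independent summands.} Let $\cF_i$ be the past up to time $im$. Draw $U_n$ with conditional law $r_{\xi_{nm}}$ given $\cF_n$, and proceed backwards in $i$. Suppose that $U_i$ has conditional law $r_{\xi_{im}}$ given $\cF_i$, and that $Z_{i+1},\dots,Z_n$ are i.i.d.\ with law $q$ and independent of $(\cF_i,U_i)$. By the Markov property,
\[
V_i:=A_{im}-A_{(i-1)m}+U_i
\]
has conditional law $r'_{\xi_{(i-1)m}}$ given $\cF_{i-1}$.

By \eqref{TV}, maximal coupling and disintegration, we can build a pair $(Z_i,U_{i-1})$ from $\xi_{(i-1)m}$, $V_i$ and fresh randomness, with two properties. Its conditional law given $\cF_{i-1}$ is $q\otimes r_{\xi_{(i-1)m}}$, and $\PP(V_i\ne Z_i+U_{i-1})\le Ce^{-cm}$. The induction hypothesis then holds for $i-1$.

In the end, $Z_1,\dots,Z_n$ are i.i.d.\ and independent of $\cF_0$. Outside an event of probability $Cne^{-cm}$,
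\[
A_{im}=Z_1+\dots+Z_i+U_0-U_i,\qquad i\le n .
\]
By Chernoff's bound, all $|U_i|$ and all $|A_{im+j}-A_{im}|$ with $i<n$ and $j\le m$ are at most $m$, outside an event of probability $Cnme^{-cm}$.

\emph{The Gaussian coupling.} By Cauchy's estimates, $q$ has mean $O(e^{-cm})$ and covariance $m\Id+O(e^{-cm})$, and the third derivatives of its log-Laplace transform are $O(m)$ near $0$. After standardisation, the $Z_i$ thus satisfy the hypotheses of \eqref{GZ} with $\tau=C/\sqrt m$. For large $K$ we obtain
\[
\PP\Big(\max_{j\le n}\Big|\sum_{i\le j}(Z_i-\sqrt m\,G_i)\Big|>C\log n\Big)\le\frac Cn .
\]
Interpolate the Gaussian sums by independent Brownian bridges of length $m$. This gives a standard Brownian motion $B$ with
\[
\PP\Big(\sup_{s\le nm}|A_s-B_s|>C\log n\Big)\le\frac Cn ,
\]
for any initial law. Part (b) of the definition of approximation follows.

For part (a), note that $B$ is built from the $Z_i$ and fresh randomness, and so is independent of $\cF_0$. Carry out the construction on consecutive time intervals, with $n=n_l=2^{2^l}$ for $l\ge l_0$. Each time, include everything constructed before in $\cF_0$. The Brownian pieces are then independent and join to a Brownian motion. Since $\sum_l1/n_l<\infty$, the error accumulated up to the end of the $l$-th interval is a.s.\ $O(\sum_{i\le l}2^i)=O(2^l)$. For $t$ in that interval and $l>l_0$ we have $t\ge n_{l-1}$, so the error is $O(\log t)$.
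\end{proof}

\end{document}
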